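\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\CE}{\mathrm{CE}}
\newcommand{\CO}{\mathrm{CO}}

\title{Correlated optimin: a short polyhedral proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{seven2026} proved that every finite game has a correlated optimin, and that one can be chosen to guarantee each player at least the payoff of any given correlated equilibrium. We obtain both statements from one finite argument, without semicontinuity or limits. Waiving some of the obedience constraints, and allowing for the corresponding deviations, gives a polytope of distributions and guarantees. There are finitely many such polytopes, and the best of their vertices gives a correlated optimin. If payoffs are rational, it can be taken to have rational probabilities. We also shorten the proof that correlated optimin and correlated equilibrium agree in finite two-player zero-sum games, and we verify Seven's example of strict improvement. JEL: C70, D81
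\end{abstract}

\noindent\emph{Keywords}: Correlated optimin, correlated equilibrium, linear inequalities, existence

\section{Introduction}

A correlated equilibrium is a distribution of private recommendations that nobody gains by disobeying \citep{aumann1974}. The optimin criterion of \citet{ismail2025} tolerates profitable disobedience: it scores a mixed profile by what each player retains in the worst such case, and selects the profiles with Pareto optimal scores. \citet{seven2026} combined the two ideas and established the following for finite games. Correlated optimins exist. Every correlated equilibrium payoff vector is matched or exceeded by the guarantees of some correlated optimin. The two concepts agree in two-player zero-sum games, while in some other games the improvement is strict for every player.

The obstacle to existence is that a guarantee can drop abruptly when a deviation becomes profitable. Seven, like Ismail before him, meets it by proving upper semicontinuity. He follows a worst-case deviation along a convergent sequence of distributions, shows that it eventually remains admissible, and passes to the limit. He then maximizes the sum of the guarantees, first over the simplex and then over an upper contour set. We know of no other proof of his result.

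This note removes the semicontinuity step. Imagine that the mediator posts a list of deviations along with the distribution. The list must include every profitable deviation, but it may include others, and the players are promised payoffs that withstand everything on it. For a fixed list, all these requirements are weak linear inequalities. Listing too much can only understate the guarantees, and the exact list states them correctly. So it suffices to compare the vertices of finitely many polytopes. The proof needs no lemma beyond the fact that a linear function on a nonempty polytope is maximized at a vertex, and it gives existence and domination together.

We keep Seven's use of the sum to select a Pareto optimum. Solving one linear program for each pattern of responses is a familiar technique in Stackelberg games \citep{conitzer2006}. The closest precedent is the existence proof of \citet[Proposition~1]{gan2023} for robust Stackelberg equilibrium. They partition the leader's strategies according to the follower's exact set of near-best responses and two distinguished responses, relax the resulting strict inequalities, and show that an optimal relaxation is tight. Our lists need only contain the profitable deviations, so there is no partition and no strict inequality to relax.

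The zero-sum result also has a short proof: the two guarantees are bounded by the players' values, and they add up to zero exactly at correlated equilibria. Section~\ref{sec:example} treats Seven's $2\times2$ example, and the appendix treats his variants of the definition.

\section{Setup}

Throughout, $\Gamma$ is a game with players $N=\{1,\dots,n\}$, $n\ge1$, finite nonempty action sets $A_i$, and payoffs $u_i:A\to\mathbb R$, where $A=\prod_iA_i$. A mediator draws $a$ from $P\in\Delta(A)$ and tells each player $i$ only $a_i$. We write $u_i(P)=\sum_aP(a)u_i(a)$ and $u=(u_1,\dots,u_n)$. Inequalities between vectors are coordinatewise.

\subsection{Correlated and coarse correlated equilibrium}

A \emph{switch} is a triple $s=(j,a_j,b_j)$ with $b_j\ne a_j$: player $j$ plays $b_j$ when told $a_j$. Its \emph{gain} is the linear function
\[
g_s(P)=\sum_{a_{-j}}P(a_j,a_{-j})\bigl[u_j(b_j,a_{-j})-u_j(a_j,a_{-j})\bigr].
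\]
Let $S(P)=\{s:g_s(P)>0\}$ be the set of \emph{profitable} switches. Thus $s\in S(P)$ means that $a_j$ has positive probability and that $b_j$ is strictly better than $a_j$ against the resulting posterior.

\begin{definition}[Correlated equilibrium]
The set of \emph{correlated equilibria} is $\CE(\Gamma)=\{P\in\Delta(A):S(P)=\emptyset\}$.
\end{definition}

A \emph{coarse correlated equilibrium} \citep{moulin1978} requires only that no player gain by ignoring the mediator and playing one fixed action. When each player has two actions, such a deviation is a single switch, so the two notions are the same.

\section{Main definition}

A \emph{rule profile} of the opponents of $i$ is a family $\delta=(\delta_j)_{j\ne i}$ of maps $\delta_j:A_j\to A_j$. It \emph{uses} the switch $(j,a_j,b_j)$ if $\delta_j(a_j)=b_j$. If $i$ obeys and the others follow $\delta$, then $i$ expects
\[
V_i(P,\delta)=\sum_{a\in A}P(a)\,u_i\bigl(a_i,(\delta_j(a_j))_{j\ne i}\bigr),
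\]
which is linear in $P$. For any set $S$ of switches, let $B_{-i}(S)$ be the finite set of rule profiles that use only switches in $S$. It always contains obedience, which uses none.

\begin{definition}[Correlated optimin; \citealp{seven2026}]
Player $i$'s \emph{guarantee} at $P$ is
\[
\pi_i(P)=\min_{\delta\in B_{-i}(S(P))}V_i(P,\delta).
\]
Write $\pi=(\pi_1,\dots,\pi_n)$, and say that $Q$ \emph{dominates} $P$ if $\pi(Q)\ge\pi(P)$ and $\pi(Q)\ne\pi(P)$. The \emph{correlated optimins} are the undominated elements of $\Delta(A)$. They form the set $\CO(\Gamma)$.
\end{definition}

Our $B_{-i}(S(P))$ is Seven's $B_{-i}^P$. Since obedience always belongs to this set, and is its only element when $S(P)=\emptyset$, we have
\begin{equation}\label{eq:obey}
\pi(P)\le u(P),\qquad\text{with equality if }P\in\CE(\Gamma).
\end{equation}

\section{Main results}

\begin{proposition}[Existence]\label{prop:main}
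In every finite game, for every $P^0\in\Delta(A)$ there is $\bar P\in\CO(\Gamma)$ with $\pi(\bar P)\ge\pi(P^0)$. In particular, $\CO(\Gamma)\ne\emptyset$.
\end{proposition}

\begin{proof}
For each set $S$ of switches, let $K_S$ consist of the pairs $(P,t)\in\Delta(A)\times\mathbb R^n$ such that
\begin{align*}
g_s(P)&\le0 &&\text{for all }s\notin S,\\
\pi_i(P^0)\le t_i&\le V_i(P,\delta) &&\text{for all }i\in N\text{ and }\delta\in B_{-i}(S).
\end{align*}
These are finitely many weak linear inequalities, and they bound $t$, so $K_S$ is a polytope, possibly empty. By the definition of $\pi$:
\begin{itemize}
\item[(a)] if $(P,t)\in K_S$, then $S(P)\subseteq S$, and hence $\pi(P)\ge t\ge\pi(P^0)$;
\item[(b)] if $\pi(Q)\ge\pi(P^0)$, then $(Q,\pi(Q))\in K_{S(Q)}$.
\end{itemize}
By (b), $K_{S(P^0)}$ is nonempty. Among the finitely many vertices of all the $K_S$, choose $(\bar P,\bar t)$ with the largest $\sum_i\bar t_i$. No point of any $K_S$ has a larger sum. By (a), $\pi(\bar P)\ge\bar t\ge\pi(P^0)$. If $Q$ dominated $\bar P$, then by (b) the point $(Q,\pi(Q))$ would lie in $K_{S(Q)}$ and have a larger sum. Hence $\bar P\in\CO(\Gamma)$.
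\end{proof}

Here $S$ is the mediator's list and $t$ is the vector of promised payoffs. The empty list confines $P$ to the correlated equilibria. Adding a switch to the list waives one obedience constraint, at the price of protecting the other players against that switch.

If the payoffs and $P^0$ are rational, so are all the inequalities, and therefore so is $\bar P$. Taking $P^0$ to be a pure profile shows that a finite game with rational payoffs has a rational correlated optimin. The number of polytopes is exponential in the number of switches, and we make no claim of computational efficiency.

\begin{corollary}[Correlated equilibrium domination]\label{cor:ce}
In every finite game, for every $P^{\CE}\in\CE(\Gamma)$ there is $\bar P\in\CO(\Gamma)$ with
\[
u(\bar P)\ge\pi(\bar P)\ge u(P^{\CE}).
\]
\end{corollary}

\begin{proof}
Take $P^0=P^{\CE}$ in Proposition~\ref{prop:main} and apply \eqref{eq:obey}.
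\end{proof}

\subsection{Two-player zero-sum games}

We use the minimax theorem \citep{vonneumann1928}: in a finite two-player zero-sum game there are numbers $v_1=v$ and $v_2=-v$, and mixed strategies $p_1,p_2$, such that $p_j$ pays player $j$ at least $v_j$ against every action of the opponent. The pair $(p_1,p_2)$ is a Nash equilibrium, so the product distribution is a correlated equilibrium.

\begin{proposition}[Two-player zero-sum games]\label{prop:zero}
In a finite two-player zero-sum game with value $v$, we have $\CO(\Gamma)=\CE(\Gamma)$, and $\pi(P)=u(P)=(v,-v)$ for every $P$ in this set.
\end{proposition}

\begin{proof}
Fix $P$ and let $\{i,j\}=\{1,2\}$. Let $j$ play a best reply to the posterior after each recommendation of positive probability, obeying whenever obedience is a best reply, and let $j$ obey all other recommendations. This rule uses only profitable switches. It pays $j$ at least what $p_j$ would, and so leaves $i$ at most $v_i$. Thus $\pi(P)\le(v,-v)$.

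If $P\in\CE(\Gamma)$, then $\pi_1(P)+\pi_2(P)=0$ by \eqref{eq:obey}. Otherwise some switch $s$ is profitable. Used alone, it costs the other player $g_s(P)$, so $\pi_1(P)+\pi_2(P)\le-g_s(P)<0$. The bound $(v,-v)$ is therefore attained exactly on the nonempty set $\CE(\Gamma)$. Distributions that attain it are undominated and dominate all others. Finally, $u=\pi$ on $\CE(\Gamma)$ by \eqref{eq:obey}.
\end{proof}

The bound by the value is also the first step of Seven's proof. Looking at a single profitable switch replaces his explicit formulas for $\pi_1$ and $\pi_2$ and the analysis of equality in them.

\section{Correlated optimin vs.\ correlated equilibrium: strict Pareto domination}\label{sec:example}

The example and the weights used below are due to \citet{seven2026}. We include the verification to make the account complete. The game and a general distribution are
\[
\begin{array}{c|cc}
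 & L & R\\ \hline
U & (0,1) & (1,0)\\
D & (1,0) & (0,2)
\end{array}
\qquad\qquad
P=\begin{pmatrix}x&y\\ z&w\end{pmatrix}.
\]
Obedience pays $u(P)=(y+z,\;x+2w)$. The four switches have the following effects, each used alone.
\[
\begin{array}{lcccc}
\toprule
\text{Switch} & U\to D & D\to U & L\to R & R\to L\\
\midrule
\text{Gain} & x-y & w-z & 2z-x & y-2w\\
\text{Other player's payoff} & 2y+2w & x+z & x+y & z+w\\
\bottomrule
\end{array}
\]
No gain is positive exactly when $y\ge x\ge2z\ge2w\ge y$. Hence $(x,y,z,w)=(\frac13,\frac13,\frac16,\frac16)$ is the only correlated equilibrium, and also the only coarse correlated equilibrium. It pays $(\frac12,\frac23)$.

Let $Q$ be given by $(x,y,z,w)=\frac1{30}(7,9,7,7)$. Only $L\to R$ is profitable at $Q$, and it leaves player~1's payoff unchanged because $x=z$. Therefore
\[
\pi(Q)=u(Q)=\left(\tfrac8{15},\tfrac7{10}\right),
\]
which exceeds $(\frac12,\frac23)$ in both coordinates. Proposition~\ref{prop:main} with $P^0=Q$ now gives a correlated optimin that guarantees both players strictly more than the equilibrium pays.

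In fact $Q$ is itself a correlated optimin. Given any $P$, evaluate obedience if $w\le x$, the profitable switch $D\to U$ if $w>z$, and the profitable switch $L\to R$ if $x<w\le z$. These cases are exhaustive, and they give
\[
3\pi_1(P)+2\pi_2(P)\le
\begin{cases}
3(y+z)+2(x+2w)=3+w-x, & w\le x,\\
3(y+z)+2(x+z)=3+2z-3w-x, & w>z,\\
3(x+y)+2(x+2w)=3+2x+w-3z, & x<w\le z.
\end{cases}
\]
Each bound is at most $3$, while $3\pi_1(Q)+2\pi_2(Q)=3$. So nothing dominates $Q$.

\appendix

\section{Appendix: Variants}

Nothing above depends on this appendix. The variants in \citet{seven2026} share a common form. Each player $i$ faces a set $T_i$ of deviation plans. A plan $\theta\in T_i$ gives $i$ a payoff $V_\theta(P)\ge\min_au_i(a)$ that is linear in $P$. It also carries a finite set $G_\theta$ of linear gain functions, and it is admissible at $P$ if all of them are positive there. Obedience is a plan, with $G_\theta=\emptyset$ and $V_\theta=u_i$. The guarantee $\varphi_i(P)$ is the infimum of $V_\theta(P)$ over the admissible plans. The plans are as follows.
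\begin{itemize}
\item \emph{Mixed deviations.} A plan assigns a mixed action to each recommendation of each opponent. The set $G_\theta$ contains the gain of each assignment other than obedience.
\item \emph{Inside and statewise-selector variants.} A plan lets an opponent's pure action depend also on $a_i$, on $a_{-i}$, or on both. The set $G_\theta$ contains $g_s$ for each switch $s$ that the plan ever makes.
\item \emph{Coarse variant.} Each opponent obeys or commits to a fixed action. The set $G_\theta$ contains the ex ante gain of each commitment.
\end{itemize}

\begin{proposition}[Existence for the variants]
In a finite game, let $\varphi$ have the form above. For every $P^0\in\Delta(A)$ there is a distribution $\bar P$, Pareto optimal for $\varphi$, with $\varphi(\bar P)\ge\varphi(P^0)$.
\end{proposition}

\begin{proof}
The inequality $t_i\le\varphi_i(P)$ says that, for every $\theta\in T_i$, either $t_i\le V_\theta(P)$ or $g(P)\le0$ for some $g\in G_\theta$. Each of these conditions defines a finite union of closed sets. Hence
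\[
K=\{(P,t)\in\Delta(A)\times\mathbb R^n:\varphi(P^0)\le t\le\varphi(P)\}
\]
is closed. It is bounded because $\varphi\le u$, and it contains $(P^0,\varphi(P^0))$. Let $(\bar P,\bar t)$ maximize $\sum_it_i$ on $K$. Then $\varphi(\bar P)\ge\bar t\ge\varphi(P^0)$. Any $Q$ dominating $\bar P$ would give a point $(Q,\varphi(Q))\in K$ with a larger sum.
\end{proof}

In each listed variant, every gain function is a nonnegative combination of the $g_s$. At a correlated equilibrium only obedience is admissible, so $\varphi=u$ there and Corollary~\ref{cor:ce} carries over. When the sets $T_i$ are finite, $K$ is again a finite union of polytopes. With mixed deviations they may be infinite, and the closedness of $K$, which is a form of upper semicontinuity, takes the place of the vertex argument.

\begin{thebibliography}{9}

\bibitem[Aumann(1974)]{aumann1974}
Aumann, R.~J. (1974). Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics} 1, 67--96.

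\bibitem[Conitzer and Sandholm(2006)]{conitzer2006}
Conitzer, V. and T.~Sandholm (2006). Computing the optimal strategy to commit to. In \emph{Proceedings of the 7th ACM Conference on Electronic Commerce}, 82--90.

\bibitem[Gan et~al.(2023)]{gan2023}
Gan, J., M.~Han, J.~Wu, and H.~Xu (2023). Robust Stackelberg equilibria. arXiv:2304.14990.

\bibitem[Ismail(2025)]{ismail2025}
Ismail, M.~S. (2025). Super-Nash performance. \emph{International Economic Review}. Preprint versions at arXiv:1912.00211.

\bibitem[Moulin and Vial(1978)]{moulin1978}
Moulin, H. and J.-P. Vial (1978). Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory} 7, 201--221.

\bibitem[Seven(2026)]{seven2026}
Seven, M.~M. (2026). Correlated optimin. arXiv:2605.19129.

\bibitem[von Neumann(1928)]{vonneumann1928}
von Neumann, J. (1928). Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen} 100, 295--320.

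\end{thebibliography}

\end{document}
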